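# Two-way Communication with Interleaved Data Acquisition: How Much Forward Rate Can Be Saved?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-way source coding model of Ahmadi and Simeone, Node 2 measures the samples of a memoryless source one after another, and adapting a measurement to earlier samples is useless. Suppose instead that a measurement consists of several visits, and that Node 2 may interleave the visits to different samples. This paper bounds the resulting saving, for finite alphabets and for distortion and cost metrics with values in $[0,1]$. Every interleaved code that has forward rate $R_1$ and acquires $C$ bits per sample can be replaced by sample-by-sample codes of forward rate $R_1(1+C\ln 2/(2\delta))$. The replacement leaves the backward rate unconstrained and increases the square roots of the distortions and of the cost by at most $\sqrt\delta$. For zero-distortion codes and $0<\delta\le1/4$, an example with two visits per sample shows that the factor cannot be lowered below $C/(8\delta)$. In this case the worst-case saving is therefore a factor $\Theta(1+C/\delta)$. Finally, if the samples are served in $w$ fixed queues, multiplying both rates by $w$ suffices, with no loss in distortion or cost. The factor $w$ is optimal on the forward link.

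## I. Introduction

Retrieving a record from a data base, or reading a sensor, often takes more than one step. A first access reveals which parts of the record are wanted or available, and a later access reads some of them. A node that handles many records need not finish with one before opening the next. It can let what it finds in one record decide what it reads in another.

Ahmadi and Simeone [1] characterized the optimal rates of a two-way link on which Node 1 observes a source and Node 2 acquires measurements of it. Their Node 2 takes the samples in order and never returns to one. Each action may depend on all earlier measurements, but this freedom does not improve the rates. Their result also covers measurements with several steps, as long as each sample is finished before the next is started.

We ask how far these rates can be lowered when the order is relaxed, with the source, the available measurements and the distortion metrics unchanged. The saving can be an arbitrarily large factor, because one description can serve many samples. It is nevertheless limited by the amount of information that Node 2 acquires. For exact computation at Node 2, we determine this limit up to a constant factor.

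### A. Related Work

Side information controlled by the decoder's actions, or a side information "vending machine", was introduced by Permuter and Weissman [2]. They asked whether adaptive actions help. Choudhuri and Mitra [3] showed that they do not, and [1] extended this answer to two-way communication. Simeone [4] studied measurements with several steps by means of action code-trees, under causal reconstruction. He found that adaptation across blocks is again useless. In all of these models, a sample or block is finished before the next is started. For measurements of quantum signals, Shor [5] showed that returning to a partly measured signal can increase capacity. We know of no published bound on the corresponding saving in source coding.

Our converse uses the principle that conditioning on a few observations brings a distribution close to a product. This is the pinning, or correlation rounding, argument of [6], [7]; see also [8] and the amortized analysis in [9]. The closest analogue of our bound is presampling for random oracles [10], [11]. There, $s$ bits of advice used with $q$ queries are replaced by about $sq/\delta$ fixed oracle entries, at an additive loss of about $\delta$. On a block of $n$ samples both $s$ and $q$ grow with $n$, so that bound is quadratic in $n$ and says nothing about rates. Running an algorithm repeatedly with the same advice is also a known technique in that literature [12].

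In our example, Node 2 recovers a symbol from a parity by reading the other terms of the parity, as is done with batch codes [13]. The lower bound for the example shows that random linear queries resist nonlinear descriptions. Ko [14] proved a result of this kind for data structures. Our proof is different and uses the linear independence argument of Zyablov and Pinsker [15].

### B. Contributions and Organization of the Paper

Sec. II defines interleaved codes and recalls the result of [1]. Sec. III gives a lower bound on the forward rate of every interleaved code in terms of the single-letter formula of [1]. The factor lost in this bound does not depend on the block length, the alphabet sizes or the number of visits. Sec. IV gives an example that matches the bound, up to a constant factor, for zero-distortion codes. Sec. V finds the exact worst-case factor on the forward link when the samples are served in $w$ fixed queues. The main proofs are in the appendices.

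*Notation*: All alphabets are finite. Information quantities, including the relative entropy $\mathrm{KL}(\cdot\|\cdot)$, are in bits. We write $[a,b]$ for the set of integers between $a$ and $b$, and $x^n=(x_1,\dots,x_n)$.

## II. System Model

Node 1 observes a sequence $X^n$ that is i.i.d. with pmf $p(x)$. Node 2 measures each sample in a *session* of $K$ visits. At visit $t$ to a sample of value $x$, it selects an action $b_t$ and receives an output $o_t$. Given the source and everything that has happened so far, this output has pmf $p(o_t|x,b^t,o^{t-1})$. Shorter sessions are modeled by an idle action.

The *record* of a session is $y=(b^K,o^K)\in\mathcal Y$. We define

$$
\lambda(y|x)=\prod_{t=1}^K p(o_t|x,b^t,o^{t-1}). \tag{1}
$$

The distortion metrics $d_j(x,y,\hat x_j)$, $j=1,2$, and the cost $\Lambda(y)$ take values in $[0,1]$. Bounded metrics can always be scaled to this range. The infinite values permitted in [1] are excluded.

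**Definition 1.** An *interleaved code* of length $n$ and rates $(R_1,R_2)$ consists of:

1. a forward message $M_1=\mathrm g_1(X^n)\in[1,2^{nR_1}]$;
2. an acquisition rule which, at each of $nK$ steps, uses $M_1$ and all outputs so far to select a sample with an unfinished session and the action for its next visit, thus producing the records $Y^n$;
3. a backward message $M_2=\mathrm g_2(M_1,Y^n)\in[1,2^{nR_2}]$;
4. estimates $\hat X_1^n=\mathrm h_1(M_2,X^n)$ and $\hat X_2^n=\mathrm h_2(M_1,Y^n)$.

The code *attains* $(D_1,D_2,\Gamma)$ if

$$
\frac1n\sum_{i=1}^n \mathrm E[d_j(X_i,Y_i,\hat X_{ji})]\le D_j\quad(j=1,2),\qquad \frac1n\sum_{i=1}^n\mathrm E[\Lambda(Y_i)]\le\Gamma .
$$

Its *acquisition rate* is $\frac1n I(X^n;Y^n|M_1)$.

*Remark 1.* Suppose that the visits whose outputs depend on $x$ return at most $c$ bits per session. By the chain rule, every code then has acquisition rate at most $c$.

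**Definition 2.** A code is *sequential* if, for every $i$, session $i$ always ends before session $i+1$ begins. A tuple $(R_1,R_2,D_1,D_2,\Gamma)$ is *sequentially achievable* if, for every $\epsilon>0$ and all large $n$, some sequential code exceeds none of these five values by more than $\epsilon$. We write $R_{\rm seq}(D_1,D_2,\Gamma)$ for the infimum of $R_1$ over such tuples, with $R_2$ unconstrained.

A *code-tree* $a$ specifies each action $b_t$ of a session as a function of $o^{t-1}$. Let $p(y|a,x)=\lambda(y|x)$ if the actions in $y$ agree with $a$, and let $p(y|a,x)=0$ otherwise. A sequential code selects the $i$th code-tree as a function of $(M_1,Y^{i-1})$. It is thus a code with adaptive actions, in the sense of [1], for the vending machine $p(y|a,x)$.

Put $\bar d_1(x,y)=\min_{\hat x_1}d_1(x,y,\hat x_1)$. With an unconstrained backward link, [1, Proposition 1] gives

$$
R_{\rm seq}(D_1,D_2,\Gamma)=\min\ \big[I(X;A)+I(X;U|A,Y)\big]. \tag{2}
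$$

The minimum is over the pmfs $p(x)p(a,u|x)p(y|a,x)$ and the functions $\mathrm f_2$ that satisfy

$$
\mathrm E[\bar d_1(X,Y)]\le D_1,\qquad \mathrm E[d_2(X,Y,\mathrm f_2(U,Y))]\le D_2,\qquad \mathrm E[\Lambda(Y)]\le\Gamma. \tag{3}
$$

*Remark 2.* In [1] the cost is a function of $A$, while here it may depend on the path taken through the code-tree. The direct part of (2) is unaffected, since the scheme of [1] makes $(X^n,A^n,U^n,Y^n)$ jointly typical with high probability. We use the converse part of (2) only with zero cost.

## III. A Lower Bound for Interleaved Codes

This section shows that (2) limits the performance of all interleaved codes. For $D\ge0$ and $\delta>0$, let

$$
D^{[\delta]}=\big(\sqrt D+\sqrt\delta\big)^2 .
$$

In particular, $0^{[\delta]}=\delta$.

**Proposition 1.** *Suppose that an interleaved code has forward rate $R_1$, has acquisition rate at most $C$, and attains $(D_1,D_2,\Gamma)$. Then, for every $\delta>0$,*

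$$
R_{\rm seq}\big(D_1^{[\delta]},D_2^{[\delta]},\Gamma^{[\delta]}\big)\ \le\ \Big(1+\frac{C\ln2}{2\delta}\Big)R_1 . \tag{4}
$$

The proof is in Appendix A. The converse argument of [1] does not apply here. Its auxiliary variable $U_i$ contains the earlier records $Y^{i-1}$. Under interleaving, these records can depend on the outputs of session $i$, which breaks the required Markov chain $U_i - (X_i,A_i) - Y_i$.

Our argument starts from the fact that Node 1 knows the source and can therefore simulate the whole acquisition process. Consider revealing, along with $M_1$, the records of $l$ independent simulated runs. Each run adds at most $C$ bits of information per sample.

Conditioned on what has been revealed, the samples are dependent, and their total correlation starts at no more than $nR_1$. The main step shows that a further run reduces this total correlation by at least the relative entropy, summed over the samples, between the real sessions and imitations of them run in isolation. Total correlation cannot become negative. Hence the imitation is accurate on average over the first $O(R_1/\delta)$ runs, and the added rate is $O(CR_1/\delta)$.

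*Remark 3.* The resulting sequential scheme uses neither binning nor adaptation across samples. If Node 1 has no distortion requirement, it does not use the backward link either.

### A. Indirect Observation and Absent Side Information

Proposition 1 carries over to the two other models of [1]. Suppose first that Node 1 observes only a memoryless noisy version $Z^n$ of the source, and that sessions are described by $\lambda(y|x,z)$. Averaging over $p(x|z)$ gives a session of the form (1) with input $z$. For every code, the pmf of $X_i$ given $(Z^n,Y^n)$ is proportional to $p(x|Z_i)\lambda(Y_i|x,Z_i)$. Replacing the metrics by their expectations under this pmf reduces the problem to that of Sec. II, with source $Z^n$.

Suppose next that a Node 3 without side information forms an estimate from $M_1$, with distortion $D_3$ under a metric with values in $[0,1]$. This estimate is a function of the variable $U$ constructed in Appendix A, and the relative entropy bound there includes $U$. Since no binning is used, Node 3 can decode $U^n$. It therefore attains $D_3^{[\delta]}$ at the rate on the right-hand side of (4).

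## IV. Example

We now show that the factor in (4) has the right order. In this section $d_1=\Lambda=0$, and we write $R_{\rm seq}(D)$ for $R_{\rm seq}(0,D,0)$.

Let $X$ be uniform on $\mathbb F_2^k$. Each sample is stored in $m$ *banks* of $N$ one-bit *fields*. Field $s$ of bank $j$ holds

$$
X[j,s]=\langle v_{j,s},X\rangle ,
$$

where the vectors $v_{j,s}\in\mathbb F_2^k$ are fixed and known to both nodes. Let $\rho\in(0,1]$. A session has two visits.

1. Node 2 hands over a bank $J\in[1,m]$ of its choice to a client. The output is the client's request $S\in[0,N]$, drawn independently of everything else. With probability $1-\rho$ we have $S=0$, meaning no request. Otherwise $S$ is uniform on $[1,N]$.
2. Node 2 reads at most one field from each of the other banks. Formally, it selects $(s_1,\dots,s_m)\in[0,N]^m$ and receives $X[j,s_j]$ for every $j\ne J$ with $s_j\neq0$.

Node 2 must compute the requested field, which it cannot read:

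$$
d_2(X,Y,\hat X_2)=1\{S\ne0\ \text{ and }\ \hat X_2\ne X[J,S]\},\qquad \hat X_2\in\mathbb F_2 .
$$

### A. Interleaved Acquisition

Take $n=m$, and let Node 1 send $M_1=X_1\oplus\dots\oplus X_m$. Node 2 makes all the first visits, with $J_i=i$, and learns the requests $S_1,\dots,S_m$. It then makes every second visit with the action $(S_1,\dots,S_m)$. Whenever $S_i\ne0$, it has read field $S_i$ of bank $i$ in every sample other than sample $i$. It can therefore compute

$$
X_i[i,S_i]=\langle v_{i,S_i},M_1\rangle\oplus\bigoplus_{i'\ne i}X_{i'}[i,S_i].
$$

The requests are independent of the source, and a second visit returns $(m-1)\rho$ bits on average. This *parity code* thus has

$$
R_1=\frac km,\qquad D_2=0,\qquad \text{acquisition rate}\le(m-1)\rho . \tag{5}
$$

### B. Sequential Acquisition

For suitable vectors, sequential codes can do essentially no better than to describe some samples in full and guess on the others.

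**Proposition 2.** *Fix $m\ge1$ and $\eta\in(0,1)$. For every sufficiently large $k$, there exist $N$ and vectors $v_{j,s}$ such that, for all $\rho\in(0,1]$ and $0\le D\le\rho/2$,*

$$
k\Big(1-\frac{2D}{\rho}-\eta\Big)\ \le\ R_{\rm seq}(D)\ \le\ k\Big(1-\frac{2D}\rho\Big). \tag{6}
$$

The proof is in Appendix B. Since it bounds (2), it covers nonlinear codes of any block length, with actions adapted to all earlier records.

### C. The Worst-Case Saving

Let $G(C,\delta)$ be the supremum of $R_{\rm seq}(\delta)/R_1$. The supremum is over all systems of Sec. II with $d_1=\Lambda=0$, and over all interleaved codes with $R_1>0$, zero distortion and acquisition rate at most $C$.

**Corollary 1.** *For all $C\ge0$ and $0<\delta\le1/4$,*

$$
\max\Big\{\frac12,\ \frac{C}{8\delta}\Big\}\ \le\ G(C,\delta)\ \le\ 1+\frac{C\ln2}{2\delta}. \tag{7}
$$

*Proof.* The upper bound is (4) at zero distortion. For the lower bound, take $\rho=4\delta$ and $m=1+\lfloor C/(4\delta)\rfloor$. By (5), the parity code has acquisition rate at most $C$. By (6), $R_{\rm seq}(\delta)/R_1\ge m(1/2-\eta)$. Let $\eta\to0$, and use $m\ge\max\{1,C/(4\delta)\}$. ∎

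The two coefficients of $C/\delta$ in (7) differ by the factor $4\ln2<2.78$. For instance, with one acquired bit per sample and $\delta=10^{-3}$, the worst-case saving is a factor between 125 and 348. Since $G(C,\delta)$ is nonincreasing in $\delta$, we also have $G(C,0)=\infty$ for every $C>0$. Some loss in distortion is therefore unavoidable in a bound such as (4).

*Remark 4.* The order $C/\delta$ is also needed when the vending machine itself limits the acquisition. Let $c\ge1$ be an integer, and let a second visit return nothing if it would read more than $c$ fields. Every code then has acquisition rate at most $c$, and the proof of (6) is unchanged.

The parity code still answers a request whenever fewer than $c$ other samples have requests. By Markov's inequality, its distortion is at most $(m-1)\rho^2/c$. For $\delta\le1/16$, take $\rho=16\delta$ and $m=1+\lfloor c/(256\delta)\rfloor$. The parity code then attains distortion $\delta$, while (6) gives $R_{\rm seq}(\delta^{[\delta]})=R_{\rm seq}(\rho/4)\ge(1/2-\eta)mR_1$. In particular, the saving is unbounded as $\delta\to0$ even if only one bit of each sample can be read.

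## V. When Few Sessions May Be Open

The parity code keeps $m$ sessions open at once. We now show that, for fixed queues, this is necessary for saving a factor $m$.

### A. System Model

An interleaved code has *width* $w$ if $[1,n]$ can be partitioned into $w$ queues, fixed in advance, with the following property. Whenever $i<i'$ lie in the same queue, session $i$ always ends before session $i'$ begins. The queues may be interleaved with one another in any adaptive way.

Width 1 means that the code is sequential. A code that handles consecutive batches of $w$ samples has width $w$. So does a two-visit code whose first visits run $w-1$ samples ahead of its second visits.

### B. Bound on the Rates

**Proposition 3.** *If a code of width $w$ has rates $(R_1,R_2)$ and attains $(D_1,D_2,\Gamma)$, then $(wR_1,wR_2,D_1,D_2,\Gamma)$ is sequentially achievable. For every $w$, the statement becomes false if $wR_1$ is replaced by $w'R_1$ with $w'<w$.*

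The proof is in Appendix C. Each queue is served separately, with the samples of the other queues replaced by artificial ones. The optimality of $w$ follows from the example of Sec. IV. In particular, interleaving just two samples at a time can bring the forward rate arbitrarily close to half of (2).

## VI. Concluding Remarks

The optimality of non-adaptive acquisition in [1] depends on finishing each sample before starting the next. Without this restriction, the single-letter formula still bounds the forward rate from below, within a factor $O(1+C/\delta)$ and at slightly larger distortions and cost. For zero-distortion codes, this order is exact.

Three questions remain open. The first is the exact coefficient of $C/\delta$ in (7). The second concerns distortion levels bounded away from zero. For an additive loss $\theta$ in distortion, Proposition 1 gives a factor $O(1+C/\theta^2)$, while our example only shows that order $C/\theta$ is needed in the worst case. The third is the saving on the backward link when the width is unbounded.

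## Appendix A: Proof of Proposition 1

Fix the code, and write $\hat X_i$ for $\hat X_{2i}$.

*1) The distribution of the records.* For a value $\mu$ of $M_1$, let $\mathcal T(\mu)\subseteq\mathcal Y^n$ be the set of tuples of records that are consistent with the acquisition rule. Thus $y^n\in\mathcal T(\mu)$ if the rule, when answered with the outputs in $y^n$, selects the actions in $y^n$.

Suppose that the visits to sample $i$ are answered according to arbitrary conditional pmfs $q_i(o_t|b^t,o^{t-1})$, and let $q_i(y)=\prod_t q_i(o_t|b^t,o^{t-1})$. Multiplying the probabilities of the $nK$ outputs and grouping them by sample shows that the records have pmf

$$
1\{y^n\in\mathcal T(\mu)\}\prod_{i=1}^n q_i(y_i). \tag{8}
$$

In particular, (8) sums to one for every such choice of the $q_i$. For the true vending machine, $q_i(y)=\lambda(y|x_i)$.

*2) Repeated runs.* Given $X^n$, let $\mathbf Y_1,\mathbf Y_2,\dots$ be independent, each distributed as $Y^n$ given $X^n$. For $l\ge0$, define

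$$
W_l=(M_1,\mathbf Y_1,\dots,\mathbf Y_l),\qquad
\Phi_l=I(X^n;W_l)-\sum_{i=1}^nI(X_i;W_l).
$$

Since the source is memoryless, $\Phi_l=\sum_iH(X_i|W_l)-H(X^n|W_l)\ge0$. Also, $\Phi_0\le H(M_1)\le nR_1$.

The runs are conditionally independent, and $M_1$ is a function of $X^n$. Hence

$$
I(X^n;\mathbf Y_{l+1}|W_l)=H(\mathbf Y_{l+1}|W_l)-H(\mathbf Y_{l+1}|X^n,M_1)\le I(X^n;\mathbf Y_{l+1}|M_1)\le nC .
$$

The chain rule and $\Phi_l\geq 0$ now give

$$
\sum_{i=1}^nI(X_i;W_l)\le I(X^n;W_l)\le n(R_1+lC). \tag{9}
$$

*3) Imitating one session.* Fix $l$. In this step and the next, let $W=W_l$, $Y^n=\mathbf Y_{l+1}$ and $\hat X^n=\mathrm h_2(M_1,Y^n)$. Let $P_{i,l}(x,\omega,y,\hat x)$ be the pmf of $(X_i,W,Y_i,\hat X_i)$. From its conditional pmfs, form

$$
\begin{aligned}
\pi_i(y,\hat x|\omega)&=P_{i,l}(\hat x|\omega,y)\prod_{t=1}^KP_{i,l}(b_t|\omega,b^{t-1},o^{t-1}),\\
q_i(y|\omega)&=\prod_{t=1}^KP_{i,l}(o_t|\omega,b^t,o^{t-1}).
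\end{aligned}
$$

Conditional pmfs given events of probability zero are chosen arbitrarily. By the chain rule, $P_{i,l}(y,\hat x|\omega)=\pi_i(y,\hat x|\omega)\,q_i(y|\omega)$. Define

$$
Q_{i,l}(x,\omega,y,\hat x)=P_{i,l}(x,\omega)\,\pi_i(y,\hat x|\omega)\,\lambda(y|x). \tag{10}
$$

This is the pmf obtained when a node that knows $W$ runs a single session on the true vending machine, drawing its actions and its estimate from the factors of $\pi_i$. It is positive wherever $P_{i,l}$ is positive. We have

$$
\begin{aligned}
\mathrm{KL}(P_{i,l}\|Q_{i,l})
&\overset{(a)}{=}I(X_i;Y_i,\hat X_i|W)-\mathrm E\Big[\log\frac{\lambda(Y_i|X_i)}{q_i(Y_i|W)}\Big]\\
&\overset{(b)}{\le}I(X_i;Y^n|W)-\mathrm E\Big[\log\frac{\lambda(Y_i|X_i)}{q_i(Y_i|W)}\Big],
\end{aligned}\tag{11}
$$

where (a) follows by substituting $\pi_i=P_{i,l}(y,\hat x|\omega)/q_i(y|\omega)$ in (10), and (b) holds because $(Y_i,\hat X_i)$ is a function of $(W,Y^n)$.

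*4) The decrease in total correlation.* Let $\mu$ be the message contained in $\omega$, and set

$$
\tilde q(y^n|\omega)=1\{y^n\in\mathcal T(\mu)\}\prod_{i=1}^nq_i(y_i|\omega).
$$

By step 1, this is a pmf for every $\omega$. Therefore

$$
\begin{aligned}
\sum_{i=1}^n\mathrm E\Big[\log\frac{\lambda(Y_i|X_i)}{q_i(Y_i|W)}\Big]
&\overset{(a)}{=}\mathrm E\Big[\log\frac{p(Y^n|X^n,W)}{\tilde q(Y^n|W)}\Big]\\
&=I(X^n;Y^n|W)+\mathrm E\Big[\log\frac{p(Y^n|W)}{\tilde q(Y^n|W)}\Big]\\
&\overset{(b)}{\ge} I(X^n;Y^n|W).
\end{aligned}\tag{12}
$$

Here (a) holds because $p(y^n|x^n,\omega)$ is given by (8) with factors $\lambda(y_i|x_i)$, and the indicator equals one almost surely. Step (b) is the nonnegativity of relative entropy.

Combining (11) and (12) gives

$$
\sum_{i=1}^n\mathrm{KL}(P_{i,l}\|Q_{i,l})\le\sum_{i=1}^nI(X_i;Y^n|W)-I(X^n;Y^n|W)=\Phi_l-\Phi_{l+1}.
$$

Summing over $l$, we obtain

$$
\sum_{l\ge0}\ \frac1n\sum_{i=1}^n\mathrm{KL}(P_{i,l}\|Q_{i,l})\le\frac{\Phi_0}{n}\le R_1 . \tag{13}
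$$

*5) Choosing the number of runs.* Suppose that $R_1>0$, and set $\beta=R_1\ln2/\delta$. Let $L$ be the integer part of a real number drawn uniformly between $0$ and $\beta$. Then $\Pr(L=l)\le1/\beta$ for all $l$, and $\mathrm E[L]\le\beta/2$. If $R_1=0$, set $L=0$.

Let $T$ be uniform on $[1,n]$, with $L$ and $T$ independent of each other and of all other variables. Define $X=X_T$ and $U=(L,T,W_L)$. The variable $X$ has pmf $p(x)$ and is independent of $(L,T)$. By (9),

$$
I(X;U)\le R_1+C\,\mathrm E[L]\le\Big(1+\frac{C\ln2}{2\delta}\Big)R_1 . \tag{14}
$$

Let $P$ and $Q$ be the pmfs of $(X,U,Y,\hat X)$ obtained by drawing $(L,T)$ and then using $P_{T,L}$ and $Q_{T,L}$, respectively. They have the same marginal on $(X,U)$. By (13) and the bound on $\Pr(L=l)$,

$$
\mathrm{KL}(P\|Q)\le\delta/\ln2 . \tag{15}
$$

When $R_1=0$, (15) follows directly from (13).

*6) Distortions and cost.* Jensen's inequality and $-\ln z\ge1-z$ give

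$$
(\ln2)\,\mathrm{KL}(P\|Q)\ge-2\ln\sum\sqrt{PQ}\ge\sum\big(\sqrt P-\sqrt Q\big)^2 .
$$

Let $\psi$ be any function with values in $[0,1]$. The triangle inequality for the Euclidean norm and (15) yield

$$
\sqrt{\mathrm E_Q[\psi]}\le\sqrt{\mathrm E_P[\psi]}+\Big(\sum\psi\,\big(\sqrt P-\sqrt Q\big)^2\Big)^{1/2}\le\sqrt{\mathrm E_P[\psi]}+\sqrt\delta . \tag{16}
$$

Every run has the same joint distribution with $X^n$ as the real acquisition. Thus $\mathrm E_P[d_2]\le D_2$ and $\mathrm E_P[\Lambda]\le\Gamma$. Since $\bar d_1\le d_1$, we also have $\mathrm E_P[\bar d_1]\le D_1$. By (16), the corresponding expectations under $Q$ are at most $D_2^{[\delta]}$, $\Gamma^{[\delta]}$ and $D_1^{[\delta]}$.

*7) Reduction to (2).* Under $Q$, the actions and the estimate are drawn from pmfs that depend only on $U$ and on the past of the session. Given $U$, make all these draws in advance, independently for every possible past. This produces a code-tree $A$ and a table $\Theta$ that assigns an estimate to each record, with $X - U - (A,\Theta)$ a Markov chain.

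Set $U'=(U,\Theta)$ and $\mathrm f_2(U',Y)=\Theta(Y)$, and draw $Y$ from $p(y|a,x)$. Then $(X,U,Y,\Theta(Y))$ has pmf $Q$, so (3) holds at $(D_1^{[\delta]},D_2^{[\delta]},\Gamma^{[\delta]})$. The Markov chain $U' - (X,A) - Y$ gives

$$
I(X;A)+I(X;U'|A,Y)\le I(X;A)+I(X;U'|A)=I(X;U).
$$

Together with (2) and (14), this proves (4). ∎

## Appendix B: Proofs for the Example in Sec. IV

We prove Proposition 2. For the upper bound, Node 1 describes a fraction $1-2D/\rho$ of the samples exactly. Node 2 outputs 0 on half of the remaining samples and 1 on the other half, which gives average distortion $\rho/2$ on those samples. The lower bound takes two steps.

*1) Choice of the vectors.* For $j\in[1,m]$, let $\mathcal F_j$ be the set of functions from $\mathbb F_2^k$ to $\mathbb F_2$ that can be computed from one fixed field in each bank other than $j$. This set does not depend on the vectors of bank $j$. Its size is at most

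$$
F=N^{m-1}\,2^{2^{m-1}} .
$$

Put $\gamma=\eta/2$. For $\mathbf f=(f_1,\dots,f_N)\in\mathcal F_j^N$, define

$$
e_{j,\mathbf f}(x)=\frac1N\big|\{s\in[1,N]: f_s(x)\ne x[j,s]\}\big|,\qquad
\mathcal G_{j,\mathbf f}=\Big\{x: e_{j,\mathbf f}(x)\le\frac{1-\gamma}2\Big\}.
$$

Choose

$$
N=\lceil4k/\gamma^2\rceil,\qquad r=\lceil4\gamma^{-2}\ln(mF)\rceil .
$$

For fixed $m$ and $\eta$, we have $r=O(\log k)$. We claim that the vectors can be chosen so that

$$
|\mathcal G_{j,\mathbf f}|\le2^r\quad\text{for all } j\in[1,m]\text{ and }\mathbf f\in\mathcal F_j^N. \tag{17}
$$

Draw all the vectors independently and uniformly. Fix $j$, and condition on the vectors outside bank $j$. Then fix $\mathbf f\in\mathcal F_j^N$ and linearly independent points $x_1,\dots,x_r\in\mathbb F_2^k$.

The $rN$ bits $x_h[j,s]$, for $h\in[1,r]$ and $s\in[1,N]$, are independent and uniform, while the values $f_s(x_h)$ are constants. If all $r$ points lie in $\mathcal G_{j,\mathbf f}$, then at most a fraction $(1-\gamma)/2$ of these bits differ from the corresponding constants. By Hoeffding's inequality, this has probability at most $e^{-\gamma^2rN/2}$.

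By a union bound, the probability that some $\mathcal G_{j,\mathbf f}$ contains $r$ linearly independent points is at most

$$
mF^N\,2^{kr}\,e^{-\gamma^2rN/2}\le(2/e)^{kr}<1 .
$$

Here we used $\gamma^2rN/4\ge N\ln(mF)\ge\ln(mF^N)$ and $\gamma^2rN/4\ge kr$. For some choice of the vectors, every $\mathcal G_{j,\mathbf f}$ therefore spans a subspace of dimension less than $r$. This proves (17).

*2) Evaluation of (2).* Take any $(A,U)$ and $\mathrm f_2$ with distortion at most $D$, and put

$$
R=I(X;A)+I(X;U|A,Y).
$$

A value of $(A,U)$ fixes the bank $j$ chosen at the first visit. For each request $s\in[1,N]$, it also fixes the fields to be read and the rule that maps their values to the estimate. On the event $S=s$, the estimate is thus $f_s(X)$ for some $f_s\in\mathcal F_j$. Write $e_{A,U}$ and $\mathcal G_{A,U}$ for the function and the set associated with this $j$ and $\mathbf f$, and let $\alpha=\Pr(X\notin\mathcal G_{A,U})$.

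The request $S$ is independent of $(X,A,U)$. Hence

$$
D\ge\rho\,\mathrm E[e_{A,U}(X)]\ge\rho\,\alpha\,\frac{1-\gamma}2,
$$

which implies $\alpha\le2D/\rho+\gamma$. Conditioning on whether $X\in\mathcal G_{A,U}$ and using (17), we get $H(X|A,U)\le1+r+\alpha k$. Consequently,

$$
I(X;A,U)\ge k\Big(1-\frac{2D}\rho-\gamma\Big)-r-1 . \tag{18}
$$

On the other hand,

$$
I(X;A,U)\le I(X;A)+I(X;Y|A)+I(X;U|A,Y)\le R+m-1, \tag{19}
$$

because $S$ is independent of $(X,A)$ and the second visit returns at most $m-1$ bits.

By (18) and (19), $R\ge k(1-2D/\rho-\gamma)-r-m$. For large $k$ we have $r+m\le\gamma k$, which gives the lower bound in (6). ∎

## Appendix C: Proof of Proposition 3

Let $\mathcal I_1,\dots,\mathcal I_w$ be the queues of the given code. We first construct a sequential code of length $n$ that uses randomness shared by the two nodes. Split its source block into consecutive segments of lengths $|\mathcal I_1|,\dots,|\mathcal I_w|$.

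For segment $h$, form a block of length $n$ as follows. Place the true samples of the segment, in order, at the positions in $\mathcal I_h$. Fill the other positions with artificial samples, drawn i.i.d. from $p(x)$ using the shared randomness. Run the given code on this block. Node 2 makes the visits to true samples on the vending machine, and it simulates the visits to artificial samples, whose values it knows. Both nodes keep only the estimates at the positions in $\mathcal I_h$.

Node 1 sends all $w$ forward messages at the start. Node 2 treats the segments in order and sends all $w$ backward messages at the end. By the definition of a queue, each true session ends before the next begins. The new code is therefore sequential, with rates $(wR_1,wR_2)$.

Each of the $w$ executions has the same distribution as an execution of the given code. Every position in $[1,n]$ holds a true sample in exactly one of them. The expected average distortions and cost are thus unchanged.

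Fixing all the randomness used for the artificial samples and their sessions gives one of finitely many deterministic sequential codes, each with rates $(wR_1,wR_2)$. Time sharing among these codes approaches the same distortions and cost. This proves the first statement.

For the second statement, take the example of Sec. IV with $m=w$ and $\rho=1$. The parity code has length $w$, and hence width $w$. It has zero distortion and forward rate $R_1=k/w$. By (6),

$$
R_{\rm seq}(0)\ge(1-\eta)k=(1-\eta)\,wR_1 ,
$$

which exceeds $w'R_1$ when $\eta$ is small enough. ∎
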